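\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{\vert{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}\vert}
\newcommand{\E}{\mathbb E}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Decoding the training kernel gives the optimal trade-off between data and shots in learning to classify entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum kernel method sees each overlap between two states through a finite number $S$ of measurement shots, and it is natural to ask how many training states can make up for a small $S$. For the classification of separable vs.~maximally entangled states of two $d$-level systems with swap tests, Banchi, Pereira and Zamboni showed that $N=\mathcal O(d^8/(S^2\epsilon))$ states per class give error $\epsilon$ when $2\le S\le d^4$. We determine the optimal $N$, up to universal constants, for all $d\geq2$, $1\le S\le d^4$ and $\epsilon\le1/4$. It is the smaller of $d^4[d+\ln(1/\epsilon)]/S$ and $d^8\ln(1/\epsilon)/S^2$. With a few shots, or just one, the same measurements therefore allow learning from order $d^5$ states in place of $d^8$. No learner can do better, even one that holds an exact description of the training set. The optimal rule uses an exhaustive search. We also give a polynomial-time rule that needs order $d^6/S$ states at fixed error and estimates the local purity of any test state.
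\end{abstract}

\maketitle

{\it Introduction}:--
Learning from quantum data consumes two resources, the number $N$ of distinct training states and the number $S$ of measurement shots \cite{banchi2024statistical}. In kernel methods the shots are spent on overlaps between pairs of states. Typical overlaps are exponentially small in the number of qubits, so that with polynomial resources the estimated kernel may carry almost no information \cite{thanasilp}. Several works bound the effect of this noise on a given kernel algorithm \cite{gentinetta,shastry,beigi}, and Ref.~\cite{catak} divides a budget between states and shots when the shots serve to evaluate a trained classifier. A different question is how small $N$ can be, at a given $S$, if the outcomes may be processed in any way.

Banchi, Pereira and Zamboni \cite{bpz} proposed a task on which this question can be made precise: deciding from swap tests whether a pure state is separable or maximally entangled. Their Theorem~2 gives an unbiased estimator $B_{\rm obs}$ of a decision function whose class means have size $d^{-4}$, with variance $\mathcal O(N^{-1}(S^{-1}+d^{-4})^2)$ for $S\geq2$. Error $\epsilon$ is then reached with
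\begin{equation}
N=\mathcal O\big(\epsilon^{-1}(1+d^4/S)^2\big).
\label{eq:bpz}
\end{equation}
Support vector machines performed almost identically in their simulations. To our knowledge, Eq.~\eqref{eq:bpz} is the best available guarantee for this task, and no matching lower bound has been given.

Here we find the optimal trade-off. For $S\ll d^3$ it is smaller than Eq.~\eqref{eq:bpz} by a factor $d^3/S$, already at constant error. The gain comes from the swap tests among the training states, which we treat as a noisy record of hidden positions. This viewpoint is borrowed from random geometric graphs \cite{bubeck,mwx}, as are the use of triangles and of spectral estimates, and the device of revealing the hidden positions in a lower bound. Those works concern the detection or recovery of the positions, whereas we classify a new point.

{\it Problem definition}:--
Let $d\geq2$. As in Ref.~\cite{bpz}, states with label $y=+1$ and $y=-1$ are respectively
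\begin{equation}
\ket{a}\otimes\ket{b}
\qquad\text{and}\qquad
\ket{\psi_U}=\frac1{\sqrt d}\sum_{k=1}^d U\ket k\otimes\ket k ,
\end{equation}
where $a,b$ are independent uniform unit vectors in $\mathbb C^d$ and $U$ is a Haar unitary. We call the two distributions $\nu_+$ and $\nu_-$. With access to the subsystems $A$ and $B$, the label could be read from the two-copy observable $A_*$ of Ref.~\cite{bpz}, whose expectation value
\begin{equation}
\Tr[A_*\rho^{\otimes2}]=\frac{d}{d-1}\left(\Tr\rho_A^2+\Tr\rho_B^2\right)-\frac{d+1}{d-1}
\label{eq:Astar}
\end{equation}
equals $y$ on class $y$. The learner has no such access, and can only compare whole states.

{\it Learning formulation}:--
There are $N$ independent labelled training states from each class, and an independent test state with a uniformly random label. Every pair $\psi,\varphi$ among these states undergoes $S$ swap tests on fresh copies. Given the states, the outcomes $o_1,\dots,o_S\in\{\pm1\}$ are independent, with mean $F=|\langle\psi|\varphi\rangle|^2$. A {\it learner} is any rule that guesses the test label from the training labels and the outcomes of all pairs. The rule may depend on $d$, $N$ and $S$. Both $B_{\rm obs}$ and the swap-test support vector machines of Ref.~\cite{bpz} are learners in this sense. We write $N_*(d,S,\epsilon)$ for the least $N$ at which some learner errs with probability at most $\epsilon$.

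It is convenient to set
\begin{equation}
X=d^2F-1,\qquad W=\frac{d^2}{S}\sum_{k=1}^So_k-1,\qquad
\lambda=\frac S{d^4},\qquad L=\ln\frac1\epsilon .
\end{equation}
The rescaled overlap $X$ has mean zero and fluctuations of order one. Given the states, $W$ has mean $X$ and variance at most $1/\lambda$. Thus $\lambda$ is the signal-to-noise ratio of one kernel entry. We focus on $\lambda\le1$, since at fixed $\epsilon$ a constant $N$ is enough for all larger $\lambda$, by Eq.~\eqref{eq:bpz}. Throughout, $c$, $C$ and the constants in $\mathcal O$, $\Omega$, $\Theta$ are positive and universal, and may change from line to line.

{\it Optimal trade-off}:--
In Appendices~\ref{sec:simple}--\ref{sec:lower} we prove our main result.

\begin{thm}\label{thm:main}
For all $d\geq2$, $1\le S\le d^4$ and $0<\epsilon\le1/4$,
\begin{equation}
N_*(d,S,\epsilon)=\Theta\left(\min\left\{
\frac{d^4}{S}\Big(d+\ln\frac1\epsilon\Big),\;
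\frac{d^8}{S^2}\ln\frac1\epsilon\right\}\right).
\label{eq:main}
\end{equation}
The upper bound uses only the separable training states, and gives error at most $\epsilon$ for every fixed test state in either class. The lower bound holds even if the learner receives an exact classical description of all training states.
\end{thm}

At fixed error there are two regimes, which meet at $S=d^3$; see Table~\ref{tab}. In the first regime only the product $NS$ matters, so shots can be exchanged for training states at a constant rate, down to $S=1$. This product also counts, up to a constant, the copies consumed of each state. For $S=2$ it drops from order $d^8$ to order $d^5$. At that cost the error is already $e^{-\Omega(d)}$.

\begin{table}[h]
\begin{tabular}{l|ccc}
 & \ $1\le S\le d^2$\ & \ $d^2\le S\le d^3$\ & \ $d^3\le S\le d^4$\\ \hline
Ref.~\cite{bpz}, for $S\geq2$ & $d^8/S^2$ & $d^8/S^2$ & $d^8/S^2$\\
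Polynomial time, Theorem~\ref{thm:spectral} & $d^6/S$ & $d^8/S^2$ & $d^8/S^2$\\
Optimal, Theorem~\ref{thm:main} & $d^5/S$ & $d^5/S$ & $d^8/S^2$
\end{tabular}
\caption{Order of the number of training states at fixed error.}
\label{tab}
\end{table}

{\it Understanding errors}:--
The estimator $B_{\rm obs}$ averages squared overlaps with the test state, and uses the swap tests among training states only to estimate an additive offset. The next result, proved in Appendix~\ref{sec:lower}, applies to $B_{\rm obs}$ with that offset replaced by its exact value. It shows that the term $d^8/S^2$ is inherent to this approach.

\begin{thm}\label{thm:row}
In the range of Theorem~\ref{thm:main}, a learner with error at most $\epsilon$ that ignores the swap tests among training states needs $N=\Omega(d^8L/S^2)$.
\end{thm}

Our learner uses those tests to give each of $n$ separable training states $\varphi_j$, the {\it references}, a string $s_j\in\{\pm1\}^d$. We call $s=(s_1,\dots,s_n)$ a {\it code}. The score of a vector $Y\in\mathbb R^n$ under this code is
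\begin{equation}
T_s(Y)=\max_{u\in\{\pm1\}^d}\frac1n\sum_{j=1}^n\chi(s_j,u)\,Y_j,
\qquad
\chi(s_j,u)=\begin{cases}1&\text{if }(s_j\cdot u)^2>d,\\0&\text{otherwise.}\end{cases}
\label{eq:score}
\end{equation}
Take $m$ further separable training states $\psi_1,\dots,\psi_m$, the {\it examples}, and call the test state $\psi_0$. Let $Y_{ij}$ be the estimate $W$ for the pair $\psi_i,\varphi_j$, clipped to an interval $[-R,R]$, and let $Y_i=(Y_{ij})_j$. Training selects
\begin{equation}
\hat s\in\arg\max_s\frac1m\sum_{i=1}^mT_s(Y_i).
\label{eq:train}
\end{equation}
The test state is declared separable if $T_{\hat s}(Y_0)\geq1/500$. In Appendix~\ref{sec:code} we show that this rule has error $e^{-\Omega(d)}$ for large $d$, with $R$ of order $1/\lambda$ and $m,n$ of order $d/\lambda$.

The intuition is that $d$ bits capture a constant fraction of the overlap pattern of a product state. A row $Y_i$ has total signal-to-noise ratio $n\lambda$, which pays for a search over $2^d$ strings once $n\lambda\gg d$. A maximally entangled state has about $d^2$ parameters, and its pattern is unlikely to correlate with any of the $2^d$ candidates.

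{\it Learning in polynomial time}:--
Equation~\eqref{eq:train} ranges over $2^{nd}$ codes, but part of the gain is available from linear algebra. Take two disjoint sets $I,J$ of $n$ separable training states. Let $\mathbf W$ be the $n\times n$ matrix of the estimates $W$ between $I$ and $J$, and let $\hat M$ be its singular value decomposition truncated to the $r=2(d^2-1)$ largest singular values. Truncation is a standard way to denoise a matrix \cite{chatterjee}; here it isolates the part of the kernel that depends on one subsystem at a time. With $W_I,W_J$ the vectors of estimates between the test state and the two sets, define
\begin{equation}
A_{\rm obs}=\frac{(d+1)^2}{(d-1)\,n^2}\;W_I^T\hat MW_J-1 .
\end{equation}
The following is proved in Appendix~\ref{sec:spectral}.

\begin{thm}\label{thm:spectral}
Let $S\le d^2$ and $n\geq d^6/S$. For every fixed test state $\rho$, pure or mixed, with probability at least $7/8$,
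\begin{equation}
\left|A_{\rm obs}-\Tr[A_*\rho^{\otimes2}]\right|\le C\left(\sqrt{\frac{d^6}{nS}}+\frac{\ln d}{d}\right).
\label{eq:spectral}
\end{equation}
In the whole range of Theorem~\ref{thm:main}, error $\epsilon$ is reached in time polynomial in $N$ and $S$ with $N=\mathcal O(L\min\{d^6/S,\,d^8/S^2\})$.
\end{thm}

For large $d$, single swap tests with unknown product states thus suffice to estimate the local purity of an arbitrary pure state, without ever addressing a subsystem.

{\it Discussion}:--
Theorem~\ref{thm:main} settles the trade-off between data, shots and error for the swap-test task of Ref.~\cite{bpz} when $S\le d^4$. It also locates the bottleneck. A perfect description of the training set changes $N_*$ by at most a constant factor, so an optimal learner is limited by the shot noise at the test stage. The training kernel is nevertheless essential for $S\ll d^3$, by Theorem~\ref{thm:row}, although each of its entries is dominated by noise.

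Our learners are designed for these two ensembles, and the constants in Appendix~\ref{sec:code} are large, so we claim no advantage at the dimensions simulated in Ref.~\cite{bpz}. The quantity we optimize is $N$ at a given $S$, with all $\mathcal O(N^2S)$ swap tests available. Other measurements, such as classical shadows, are outside the lower bound. It remains open whether a polynomial-time learner can reach $N=\mathcal O(d^5/S)$. Similar gaps between exhaustive search and spectral methods are known in spiked matrix models \cite{perry}.

\appendix

\section{Haar averages}\label{sec:haar}

{\it Moments.}
For a uniform unit vector $a\in\mathbb C^d$, a fixed unit vector $v$ and a Haar unitary $U$,
\begin{equation}
\E\big(d|\langle v|a\rangle|^2\big)^k=\frac{k!\,d^k}{d(d+1)\cdots(d+k-1)}\le k!,
\qquad \E|\Tr U|^{2k}\le k!.
\label{eq:mom0}
\end{equation}
The last expectation is the dimension of the commutant of $U^{\otimes k}$, which is spanned by the $k!$ permutations. Fix $\psi$ in either class and draw $\varphi\sim\nu_\pm$. If both states are separable, $d^2F$ is a product of two independent variables of the form $d|\langle v|a\rangle|^2$. If exactly one is separable, it is one such variable. If neither is, it is distributed as $|\Tr U|^2$. In all cases
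\begin{equation}
\E_\varphi X=0,\qquad \E_\varphi(d^2F)^k\le(k!)^2,\qquad \E_\varphi X^2\le3.
\label{eq:mom}
\end{equation}

{\it Covariances.}
For any state $\rho$ put $X_\rho(\varphi)=d^2\bra\varphi\rho\ket\varphi-1$. The averages of $(\ket\varphi\!\bra\varphi)^{\otimes2}$ under $\nu_+$ and $\nu_-$ are \cite[Appendix C]{bpz}
\[
\frac{(\openone+{\rm SWAP}_A)(\openone+{\rm SWAP}_B)}{d^2(d+1)^2},
\qquad
\frac{\openone+{\rm SWAP}_A{\rm SWAP}_B-({\rm SWAP}_A+{\rm SWAP}_B)/d}{d^2(d^2-1)},
\]
where ${\rm SWAP}_A$ exchanges the two copies of $A$, and likewise for $B$. Write $t_A=\Tr[\rho_A\rho'_A]$, $t_B=\Tr[\rho_B\rho'_B]$ and $t_{AB}=\Tr[\rho\rho']$. The covariances $\kappa_\pm(\rho,\rho')=\E_{\varphi\sim\nu_\pm}[X_\rho X_{\rho'}]$ are then
\begin{equation}
\kappa_+=\frac{d^2(1+t_A+t_B+t_{AB})}{(d+1)^2}-1,\qquad
\kappa_-=\frac{d^2(1+t_{AB})-d(t_A+t_B)}{d^2-1}-1.
\label{eq:kappa}
\end{equation}
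In particular $\kappa_+(\rho,\rho)\le3$ for all $\rho$, and
\begin{equation}
\E_{\varphi\sim\nu_+}(d^2F)^2=1+\kappa_+(\rho,\rho)=
\begin{cases}4d^2/(d+1)^2&\text{for $\rho$ in class $+1$},\\ 2d/(d+1)&\text{for $\rho$ in class $-1$}.\end{cases}
\label{eq:gap}
\end{equation}
The first value exceeds the second by at least $4/9$.

Now let $\rho,\rho'$ be independent samples from one class, and $\kappa=\kappa_++\kappa_-$. We have $\E\kappa=0$, because $\E\rho'=\openone/d^2$. Equation~\eqref{eq:kappa} gives $|\kappa|\le3(t_A+t_B+t_{AB}+1/d)$. By Eq.~\eqref{eq:mom0}, each of $dt_A$, $dt_B$, $dt_{AB}$ has $k$th moment at most $k!$. Hence $\E|\kappa|^k\le(12/d)^kk!$, and summing the exponential series,
\begin{equation}
\E e^{t\kappa}\le\exp(288\,t^2/d^2)\qquad\text{for }0\le t\le d/24 .
\label{eq:mgf}
\end{equation}

{\it The kernel on separable states.}
Regard $h(a)=\sqrt{d(d+1)}\,(\ket a\!\bra a-\openone/d)$ as a vector in the real Euclidean space of traceless Hermitian matrices. It has mean zero, identity covariance and squared norm $d^2-1$. Moreover $h(a)\cdot h(a')=(d+1)(d|\langle a|a'\rangle|^2-1)$. For $\varphi=a\otimes b$ define $p=h(a)\oplus h(b)\in\mathbb R^r$ and $q=h(a)\otimes h(b)$. For two separable states we get
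\begin{equation}
X=\frac{p\cdot p'}{d+1}+\frac{q\cdot q'}{(d+1)^2}.
\label{eq:split}
\end{equation}
The coordinates of $p$ and $q$ together are orthonormal in $L^2(\nu_+)$, and every $X_\rho$ lies in their span. Substituting $\ket a\!\bra a=\openone/d+h(a)/\sqrt{d(d+1)}$, and the same for $b$, in $X_\rho$ gives
\begin{equation}
v_\rho:=\E_{\nu_+}[X_\rho\,p]=\sqrt{\frac d{d+1}}\Big(\rho_A-\frac\openone d\Big)\oplus\Big(\rho_B-\frac\openone d\Big),
\qquad
\Tr[A_*\rho^{\otimes2}]=\frac{d+1}{d-1}\|v_\rho\|^2-1,
\label{eq:v}
\end{equation}
where the square root multiplies both summands.

{\it Concentration.}
Let $f$ be a function of any number of independent Haar unitaries in $U(d)$, which is $\Lambda$-Lipschitz for the $\ell_2$ sum of the Hilbert--Schmidt distances. Then \cite[Corollary 17]{meckes}
\begin{equation}
\Pr[f-\E f\geq t]\le\exp\big(-dt^2/(12\Lambda^2)\big).
\label{eq:conc}
\end{equation}
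Taking first columns, the same holds for functions of independent uniform unit vectors.

\section{Majority votes and simple estimators}\label{sec:simple}

\begin{lem}\label{lem:vote}
Suppose that a learner errs with probability at most $\epsilon_0$ on each class. For odd $k$, the majority of $k$ runs on disjoint training sets errs with probability at most $(4\epsilon_0)^{k/2}$, for every fixed test state in either class.
\end{lem}
\noindent{\it Proof.}
Local unitaries preserve $\nu_\pm$ and all overlaps, and act transitively on each class. The error probability of one run is therefore the same for all test states of a class. Given the test state, the runs are independent. A majority of them fails with probability at most $2^k\epsilon_0^{k/2}$.
\hfill$\qed$

\medskip
{\it The bound $N=\mathcal O(L/\lambda^2)$ for $S\geq2$.}
Following Ref.~\cite{bpz}, for the test state and a separable training state put $V=d^4\sum_{k\neq l}o_ko_l/[S(S-1)]$. Then $\E[V|F]=(d^2F)^2$, and counting coinciding indices gives
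\[
\E[V^2|F]=d^8\,\frac{2+4(S-2)F^2+(S-2)(S-3)F^4}{S(S-1)} .
\]
By Eq.~\eqref{eq:mom}, $\E V^2\le C/\lambda^2$ for each fixed test state. We average $V$ over $\mathcal O(\lambda^{-2})$ training states and compare it with the midpoint of the two values in Eq.~\eqref{eq:gap}. By Chebyshev's inequality the error is at most $1/8$. Lemma~\ref{lem:vote} with $k=\mathcal O(L)$ reduces it to $\epsilon$.

{\it Bounded dimension.}
Let $d<d_0$ for a fixed $d_0$, and allow $S=1$. For the test state $\rho$, with index $0$, and two separable training states $i,j$, Eq.~\eqref{eq:split} and Parseval's identity give
\[
\E[W_{0i}W_{ij}W_{0j}]=\frac{\|v_\rho\|^2}{d+1}+\frac{\|\E[X_\rho q]\|^2}{(d+1)^2}
=\frac{d\|v_\rho\|^2+\kappa_+(\rho,\rho)}{(d+1)^2}.
\]
On class $-1$ we have $v_\rho=0$. By Eq.~\eqref{eq:gap}, the mean is thus larger on class $+1$ by at least $4/[9(d+1)^2]$. Also $|W|\le d^2+1$, and the products for disjoint pairs $i,j$ are independent given $\rho$. By Hoeffding's inequality, their average classifies with error $\epsilon$ from $\mathcal O(L)$ states, with a constant that depends only on $d_0$.

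\section{Error analysis with binary codes}\label{sec:code}

\begin{thm}\label{thm:code}
There are universal constants $d_0,C_1,C_2,K,c$ such that, for $d\geq d_0$ and $\lambda\le1$, the learner of Eqs.~\eqref{eq:score} and \eqref{eq:train} with
\[
n=\lceil C_1d/\lambda\rceil,\qquad m=C_2n,\qquad R=K/\lambda
\]
errs with probability at most $e^{-cd}/4$ on each class.
\end{thm}

This completes the upper bound in Theorem~\ref{thm:main}. Indeed, for $d\geq d_0$, Lemma~\ref{lem:vote} with $k=\mathcal O(1+L/d)$ gives $N=\mathcal O((d+L)/\lambda)$. Appendix~\ref{sec:simple} gives the same bound for $d<d_0$, and the bound $\mathcal O(L/\lambda^2)$ for $S\geq2$. For $S=1$ the first term of Eq.~\eqref{eq:main} is the smaller one.

\medskip
\noindent{\it Proof.}
Set $\gamma=1/250$, $\delta=\gamma/50$ and $K=1/\delta$, so that the decision threshold is $25\delta$. The integers $C_1,C_2\geq1$ and $d_0$ are taken large, and no constant $c$ or $C$ below depends on them. We call an event {\it likely} if it fails with probability at most $Ce^{-cd}$.

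Write $\varphi_j=a_j\otimes b_j$, and let $X_j(\psi)$ be the rescaled overlap of $\psi$ with $\varphi_j$. For the analysis only, we use $\tau(x)=\min\{x^2,K\}$ to define the truncated overlaps
\[
\tilde X_j(a\otimes b)=\tau\big(\sqrt d\,|\langle a_j|a\rangle|\big)\,\tau\big(\sqrt d\,|\langle b_j|b\rangle|\big)-1,
\qquad
\tilde X_j(\psi_U)=\tau\big(d\,|\langle\varphi_j|\psi_U\rangle|\big)-1,
\]
and the noiseless score $f_s(\psi)=T_s(\tilde X(\psi))$. The function $\tau$ is $2\sqrt K$-Lipschitz. From $(x-K)_+\le x^2/(4K)$ and Eq.~\eqref{eq:mom0}, for every fixed $\psi$ in either class,
\begin{equation}
-1\le\tilde X_j\le\min\{X_j,K^2-1\},\qquad \E_{\varphi_j}[X_j-\tilde X_j]\le\delta .
\label{eq:trunc}
\end{equation}

{\it Step 1: removing the shot noise.}
We show that the following two events are likely:
\begin{equation}
\max_s\Big|\frac1m\sum_{i=1}^m\big[T_s(Y_i)-f_s(\psi_i)\big]\Big|\le6\delta,
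\qquad
\big|T_{\hat s}(Y_0)-f_{\hat s}(\psi_0)\big|\le6\delta .
\label{eq:denoise}
\end{equation}
Let $H_{ij}$ be the mean of $Y_{ij}$ given the states. Put $Z_{ij}=Y_{ij}-H_{ij}$ and $\Delta_{ij}=|H_{ij}-\tilde X_j(\psi_i)|$.

Clipping changes $W$ by at most $W^2/(4R)$. Given $\psi_i$, this has mean at most $(3+1/\lambda)/(4R)\le\delta$. Together with Eq.~\eqref{eq:trunc}, this shows that the variables $\Delta_{i1},\dots,\Delta_{in}$, which are independent given $\psi_i$, have mean at most $2\delta$. They are bounded by $R+K^2\le\Gamma:=2K^2/\lambda$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E\exp\Big(\frac1\Gamma\sum_j\Delta_{ij}\Big)\le e^{4n\delta/\Gamma}.
\]
By convexity the same bound holds when the exponent is averaged over $i=1,\dots,m$. By Markov's inequality, each of $n^{-1}\sum_j\Delta_{0j}$ and $(mn)^{-1}\sum_{i\geq1,j}\Delta_{ij}$ exceeds $5\delta$ with probability at most $e^{-n\delta/\Gamma}=e^{-n\lambda\delta^3/2}$.

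Given the states, the $Z_{ij}$ are independent, centred and bounded by $2R$. Their variance is at most $1/\lambda$, because clipping is $1$-Lipschitz. By Bernstein's inequality, a sum of $k$ of them with fixed weights in $\{0,1\}$ exceeds $k\delta$ in modulus with probability at most
\[
2\exp\Big(-\frac{k^2\delta^2/2}{k/\lambda+2Rk\delta/3}\Big)=2e^{-3k\lambda\delta^2/10}.
\]
For the examples we take $k=mn$, weights $\chi(s_j,u_i)$, and a union bound over the $2^{(n+m)d}\le4^{md}$ choices of $s,u_1,\dots,u_m$. For the test state we also condition on the training outcomes, which fixes $\hat s$, and take $k=n$ and a union bound over the $2^d$ choices of $u$. As $n\lambda\geq C_1d$, both failure probabilities are at most $e^{-d}$ for large $C_1$. So all the weighted averages of $Y-\tilde X$ in question are at most $5\delta+\delta$ in modulus. Maximizing over the strings $u_i$ and $u$ gives Eq.~\eqref{eq:denoise}.

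{\it Step 2: a good code exists.}
Let $\sigma(a)\in\{\pm1\}^d$ list the signs of the real parts of the coordinates of $a$. For $k\neq l$, comparison with a Gaussian vector in $\mathbb R^{2d}$ shows that the real parts of the $k$th and $l$th coordinates have a product of mean modulus $(2/\pi)/(2d)$. The signs of all $2d$ real coordinates are uniform and independent of their moduli. Therefore
\[
\E\big[\ket a\!\bra a\,\big|\,\sigma(a)=\sigma\big]=\frac\openone d+\frac{\sigma\sigma^T-\openone}{\pi d}.
\]
For two independent separable states whose $A$ factors have signs $\sigma,\sigma'$, it follows that
\[
\E[X\,|\,\sigma,\sigma']=\xi/\pi^2,\qquad \xi=(\sigma\cdot\sigma')^2/d-1 .
\]
Here $\sigma\cdot\sigma'$ is a sum of $d$ independent signs, whose even moments are at most the Gaussian ones. So $\E\xi=0$, $\E\xi^2=2-2/d\geq1$ and $\E\xi^4\le1+105$. H\"older's inequality gives $\E|\xi|\geq(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\geq106^{-1/2}$. Since $\chi(\sigma,\sigma')$ is the indicator of $\xi>0$,
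\[
\E[\chi(\sigma,\sigma')X]=\frac{\E|\xi|}{2\pi^2}\geq\gamma .
\]
Choose $s_j^\circ=\sigma(a_j)$, and let $u_i^\circ$ be the signs of the $A$ factor of $\psi_i$. By Eq.~\eqref{eq:trunc}, the average $(mn)^{-1}\sum_{i\geq1,j}\chi(s_j^\circ,u_i^\circ)\tilde X_j(\psi_i)$ has mean at least $\gamma-\delta$. Replacing one reference changes it by at most $K^2/n$, and replacing one example by at most $K^2/m$. By McDiarmid's inequality it is at least $\gamma-2\delta$, except with probability $e^{-n\delta^2/K^4}$. This average is a lower bound on $m^{-1}\sum_if_{s^\circ}(\psi_i)$. Using the optimality of $\hat s$, and the first part of Eq.~\eqref{eq:denoise} for both $s^\circ$ and $\hat s$, it is likely that
\begin{equation}
\frac1m\sum_{i=1}^mf_{\hat s}(\psi_i)\geq\gamma-14\delta .
\label{eq:fit}
\end{equation}

{\it Step 3: the references are well spread.}
For a fixed unit vector $v$, Eq.~\eqref{eq:mom0} gives $\E\exp(d|\langle a_j|v\rangle|^2/2)\le2$. Thus $\sum_jd|\langle a_j|v\rangle|^2>10n$ has probability at most $(2e^{-5})^n$. The unit sphere of $\mathbb C^d$ has a $1/2$-net with at most $25^d\le25^n$ points, and the norm of a linear map is at most twice its maximum on the net. Since $50e^{-5}<e^{-1}$, except with probability $2e^{-n}$ we have
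\begin{equation}
\sum_j|\langle a_j|v\rangle|^2\le\frac{40n}d\|v\|^2,\qquad
\sum_j|\langle b_j|v\rangle|^2\le\frac{40n}d\|v\|^2\qquad\text{for all }v\in\mathbb C^d.
\label{eq:frame}
\end{equation}
Fix $a_1,\dots,a_n$ satisfying the first inequality, and signs $\omega\in\{\pm1\}^n$. The norm $\|\sum_j\omega_ja_j\otimes b_j\|$ is a $\sqrt{40n/d}$-Lipschitz function of $(b_1,\dots,b_n)$. Its mean is at most $\sqrt n$, since the $b_j$ are independent and centred. By Eq.~\eqref{eq:conc} it exceeds $\sqrt n+31n/d$ with probability at most $e^{-2n}$. Separating real and imaginary parts, $\sum_j|\langle\varphi_j|v\rangle|\le2\|v\|\max_\omega\|\sum_j\omega_j\varphi_j\|$. A union bound over $\omega$ then shows that it is likely that
\begin{equation}
\frac dn\sum_j|\langle\varphi_j|v\rangle|\le2\Big(31+\frac d{\sqrt n}\Big)\|v\|\qquad\text{for all }v\in\mathbb C^d\otimes\mathbb C^d .
\label{eq:frame2}
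\end{equation}
The probabilities computed in the last two steps are conditional on references that satisfy Eqs.~\eqref{eq:frame} and \eqref{eq:frame2}.

{\it Step 4: separable test states.}
By Eq.~\eqref{eq:frame} and the Cauchy--Schwarz inequality, for every code $s$,
\[
|f_s(a\otimes b)-f_s(a'\otimes b)|\le\frac{2K^{3/2}\sqrt d}{n}\sum_j|\langle a_j|a-a'\rangle|\le2\sqrt{40}\,K^{3/2}\|a-a'\|,
\]
and likewise for $b$. So $f_s$ is $C$-Lipschitz in $(a,b)$, and its average over the examples is $C/\sqrt m$-Lipschitz. By Eq.~\eqref{eq:conc}, this average exceeds $\E_{\nu_+}f_s+\delta$ with probability at most $e^{-cmd}$. For large $C_2$, a union bound over the $2^{nd}$ codes leaves a failure probability below $e^{-d}$. Outside this event, Eq.~\eqref{eq:fit} implies $\E_{\nu_+}f_{\hat s}\geq\gamma-15\delta$.

The test state is independent of the training data. By Eq.~\eqref{eq:conc} again, $f_{\hat s}(\psi_0)\geq\E_{\nu_+}f_{\hat s}-\delta$ except with probability $e^{-cd}$. With Eq.~\eqref{eq:denoise}, it is likely that $T_{\hat s}(Y_0)\geq\gamma-22\delta=28\delta$, which is above the threshold.

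{\it Step 5: entangled test states.}
Fix the training data and a string $u$, and consider the function $U\mapsto n^{-1}\sum_j\chi(\hat s_j,u)\tilde X_j(\psi_U)$. Its mean is at most zero, because $\chi\geq0$, $\tilde X_j\le X_j$ and $\E_UX_j=0$. We have $\|\psi_U-\psi_{U'}\|=\|U-U'\|_{\rm HS}/\sqrt d$. By Eq.~\eqref{eq:frame2}, the Lipschitz constant of the function is therefore at most $4\sqrt{K/d}\,(31+d/\sqrt n)$. Equation~\eqref{eq:conc} and a union bound over $u$ give
\[
\Pr\nolimits_U[f_{\hat s}(\psi_U)>\delta]\le2^d\exp(-c\min\{d^2,n\}),
\]
which is at most $e^{-d}$ for large $C_1$ and $d_0$. With Eq.~\eqref{eq:denoise}, it is likely that $T_{\hat s}(Y_0)\le7\delta$, which is below the threshold.

On each class the error is thus at most $Ce^{-cd}$. Halving $c$ and increasing $d_0$ gives the claim.
\hfill$\qed$

\section{Lower bounds}\label{sec:lower}

We reveal the training states $\varphi_1,\dots,\varphi_{2N}$ to the learner. The outcomes among them then carry no further information. Let $P_y$ be the law of the test outcomes, given these states and the test label $y$. We use the Bhattacharyya coefficient ${\rm BC}(P,P')=\int\sqrt{dP\,dP'}$. It is jointly concave, multiplicative on products, and does not decrease under processing of the data. Put $\mathcal B_N=\E_\varphi{\rm BC}(P_+,P_-)$, which is the coefficient of the two joint laws of states and outcomes.

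Total variation distance is at most $\sqrt{1-{\rm BC}^2}$, so error at most $\epsilon$ requires $\mathcal B_N^2\le4\epsilon(1-\epsilon)$. On $(0,1/4]$ the function $4\epsilon^{4/5}(1-\epsilon)$ is increasing and below one. Hence the requirement implies
\begin{equation}
-\ln\mathcal B_N\geq L/10 .
\label{eq:need}
\end{equation}

\begin{thm}\label{thm:bc}
For all $d\geq2$ and $\lambda\le1$,
\begin{align}
-\ln\mathcal B_N&\le16N\lambda,\label{eq:bc1}\\
-\ln\mathcal B_N&\le C\left[N\lambda^2+(N\lambda/d)^2\right]\qquad\text{if }N\lambda\le d/100.\label{eq:bc2}
\end{align}
\end{thm}

The lower bound in Theorem~\ref{thm:main} follows. Equations~\eqref{eq:need} and \eqref{eq:bc1} give $N\geq cL/\lambda$. Equations~\eqref{eq:need} and \eqref{eq:bc2}, with $L\geq1$, give $N\geq cd/\lambda$ or $N\geq cL/\lambda^2$. Together these yield $N\geq c\min\{(d+L)/\lambda,L/\lambda^2\}$.

For Theorem~\ref{thm:row}, the training states are not revealed and only the test outcomes are kept. Given the test state, the blocks of outcomes for different training states are independent. By local unitary invariance, their laws depend only on the classes involved. The coefficient of this experiment is therefore the $N$th power of its value for one training state per class. That value is at least $\mathcal B_1$. We have $\mathcal B_1\geq e^{-C\lambda^2}$, by Eq.~\eqref{eq:bc2} if $\lambda\le1/100$ and by Eq.~\eqref{eq:bc1} otherwise. The argument leading to Eq.~\eqref{eq:need} then gives $N\geq cL/\lambda^2$.

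\subsection{Gaussian mixtures}

The usual second moment method controls the relative entropy $D(P\|Q)$ of a mixture $P$ with respect to pure noise $Q$. To cover all $\epsilon$ we need the opposite order. The next lemma is in the spirit of Talagrand's lower bounds on spin glass partition functions \cite{talagrandbook}, which also combine convexity with a second moment.

\begin{lem}\label{lem:gauss}
Let $Q$ be the standard Gaussian law on $\mathbb R^k$. Let $P$ be the law of $\theta+\zeta$, where $\theta$ is a bounded random vector and $\zeta\sim Q$ is independent of it. If $\theta'$ is an independent copy of $\theta$, then
\[
D(Q\|P)\le\tfrac12\ln\E\,e^{2\theta\cdot\theta'} .
\]
\end{lem}
\noindent{\it Proof.}
Put $\ell_\theta(z)=e^{\theta\cdot z-\|\theta\|^2/2}$ and $\ell=\E_\theta\ell_\theta=dP/dQ$. The function $\ln\ell$ is convex, and its gradient is the posterior mean of $\theta$. Let $\mathcal I=\E_P\|\nabla\ln\ell\|^2$. By Talagrand's transport inequality \cite{talagrand}, there is a coupling of $z\sim P$ and $z'\sim Q$ with $\E\|z-z'\|^2\le2D(P\|Q)$. By convexity,
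\[
D(P\|Q)+D(Q\|P)=\E[\ln\ell(z)-\ln\ell(z')]\le\E[\nabla\ln\ell(z)\cdot(z-z')]\le\tfrac12\mathcal I+D(P\|Q).
\]
All terms are finite, so $D(Q\|P)\le\mathcal I/2$.

Next draw $z\sim P$, and then $\theta,\theta'$ independently from the posterior given $z$. Write $\tilde\E$ for this expectation. The joint law has density $\ell_\theta\ell_{\theta'}/\ell$ with respect to the product of $Q$ and the two priors. We have $\tilde\E[\theta\cdot\theta']=\mathcal I$ and $\tilde\E\ln\ell=D(P\|Q)\geq0$. By Jensen's inequality,
\[
\mathcal I\le\ln\tilde\E\big[e^{\theta\cdot\theta'}\ell(z)\big]
=\ln\E\big[e^{\theta\cdot\theta'}\,\E_Q[\ell_\theta\ell_{\theta'}]\big]=\ln\E\,e^{2\theta\cdot\theta'} .
\]
\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:bc}}

{\it First bound.}
Two binary outcomes with means $F,F'\in[0,1]$ have coefficient $\cos x$, where $x=(\arcsin F-\arcsin F')/2$. Since $|x|\le\frac\pi4\max\{F,F'\}$, we have $-\ln\cos x\le x^2\le F^2+F'^2$. Draw one test state from each class, with overlaps $F_j$ and $F_j'$ with $\varphi_j$. Joint concavity, Jensen's inequality and Eq.~\eqref{eq:mom} give
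\[
\mathcal B_N\geq\E\exp\Big(-S\sum_{j=1}^{2N}(F_j^2+F_j'^2)\Big)\geq e^{-16N\lambda}.
\]
This proves Eq.~\eqref{eq:bc1}, and also Eq.~\eqref{eq:bc2} when $\lambda>10^{-3}$. From now on $\lambda\le10^{-3}$ and $N\lambda\le d/100$.

{\it Passing to Gaussian noise.}
For $F<1$, which holds almost surely, a swap outcome can be simulated as the sign of a unit-variance Gaussian with mean $\mu(F)=\sqrt2\,{\rm erf}^{-1}(F)$. Revealing these Gaussians can only decrease the coefficient, and the sum of the $S$ Gaussians of one pair is a sufficient statistic. After a known shift and scaling, we may thus take $P_y$ to be the law of $\theta(\psi)+\zeta$. Here $\psi\sim\nu_y$, $\zeta\sim Q$ is standard Gaussian in $\mathbb R^{2N}$, and
\[
\theta_j(\psi)=\sqrt S\,\big[\mu(F_j)-c_0/d^2\big],\qquad F_j=|\langle\varphi_j|\psi\rangle|^2,\qquad c_0=\sqrt{\pi/2}.
\]
As $\mu$ is odd and smooth, $|\mu(F)-c_0F|\le CF^3$ for $0\le F\le1/2$.

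{\it Discarding large overlaps.}
Let $G$ be the set of test states with $F_j\le1/(2\sqrt S)$ for all $j$. It depends on the training states, as do
\[
g_y=\nu_y(G),\qquad
\Sigma_y=\E_{\psi,\psi'\sim\nu_y}\big[\mathbf 1_G(\psi)\mathbf 1_G(\psi')\,e^{2\theta(\psi)\cdot\theta(\psi')}\big].
\]
Suppose $g_+g_->0$, and let $P_y^G$ be the mixture with $\psi$ conditioned on $G$. Then $P_y\geq g_yP_y^G$. Jensen's inequality under $Q$ gives ${\rm BC}(P_+^G,P_-^G)\geq\exp[-\frac12\sum_yD(Q\|P_y^G)]$. Lemma~\ref{lem:gauss} gives $D(Q\|P^G_y)\le\frac12\ln(\Sigma_y/g_y^2)$. Combining the three bounds,
\[
g_+g_-\le{\rm BC}(P_+,P_-)\,(\Sigma_+\Sigma_-)^{1/4},
\]
and this also holds when $g_+g_-=0$. We use ${\rm BC}\le{\rm BC}^{1/2}$ and average over the training states with H\"older's inequality:
\begin{equation}
\E[g_+g_-]\le\mathcal B_N^{1/2}\,(\E\Sigma_+)^{1/4}(\E\Sigma_-)^{1/4}.
\label{eq:holder}
\end{equation}
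For fixed $\psi$, Eq.~\eqref{eq:mom} with $k=4$ shows that $F_j>1/(2\sqrt S)$ has probability at most $576\cdot16\lambda^2\le10^4\lambda^2$. Fixing one test state from each class and using the independence of the $\varphi_j$,
\begin{equation}
\E[g_+g_-]\geq(1-2\cdot10^4\lambda^2)^{2N}\geq e^{-CN\lambda^2}.
\label{eq:mass}
\end{equation}

{\it The second moment.}
Let $\bar\theta_j=\theta_j$ if $F_j\le1/(2\sqrt S)$, and $\bar\theta_j=0$ otherwise. Then
\begin{equation}
|\bar\theta_j|\le C,\qquad
\big|\bar\theta_j-c_0\sqrt\lambda\,X_j\big|\le C\lambda^{3/2}(d^2F_j)^3 .
\label{eq:lin}
\end{equation}
Below the cutoff, the second inequality follows from $\sqrt SF_j^3=\lambda^{3/2}(d^2F_j)^3/S$. Above it, we have $d^2F_j>1/(2\sqrt\lambda)\geq1$, so $0\le X_j\le d^2F_j\le4\lambda(d^2F_j)^3$.

Fix $\psi,\psi'$, and let $y_j$ be the label of $\varphi_j$. On a bounded interval $e^{x}\le1+x+Cx^2$. With Eqs.~\eqref{eq:lin} and \eqref{eq:mom} this gives
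\[
\E_{\varphi_j}e^{2\bar\theta_j\bar\theta_j'}
\le1+2\,\E_{\varphi_j}[\bar\theta_j\bar\theta_j']+C\,\E_{\varphi_j}[(\bar\theta_j\bar\theta_j')^2]
\le\exp\big(\pi\lambda\,\kappa_{y_j}(\psi,\psi')+C\lambda^2\big).
\]
On $G$ we have $\theta=\bar\theta$, so the integrand of $\Sigma_y$ is at most $\prod_je^{2\bar\theta_j\bar\theta'_j}$. We multiply the last bound over the $N$ states of each class and apply Eq.~\eqref{eq:mgf} with $t=\pi N\lambda\le d/24$:
\[
\E\Sigma_y\le e^{CN\lambda^2}\,\E_{\psi,\psi'\sim\nu_y}e^{\pi N\lambda\kappa}\le\exp\big(CN\lambda^2+C(N\lambda/d)^2\big).
\]
Inserting this and Eq.~\eqref{eq:mass} in Eq.~\eqref{eq:holder} proves Eq.~\eqref{eq:bc2}.
\hfill$\qed$

\section{Error analysis with the truncated kernel}\label{sec:spectral}

We prove Theorem~\ref{thm:spectral} using two standard bounds on operator norms.
\begin{enumerate}
\item[(i)] If a matrix has $n$ independent rows in $\mathbb R^k$, each with identity second moment and squared norm at most $k$, then its squared norm has mean at most $(e-1)n+k\ln k$. This is the matrix Chernoff bound \cite[Theorem 5.1.1]{tropp}.
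\item[(ii)] An $n\times n$ matrix with independent centred entries of sub-Gaussian norm at most $\varsigma$ has norm at most $C\varsigma(\sqrt n+t)$, except with probability $2e^{-t^2}$ \cite[Theorem 4.4.5]{vershynin}.
\end{enumerate}
Put $\eta=\sqrt{d^6/(nS)}=d/\sqrt{n\lambda}\le1$, and note that $n\geq d^4$. Below we apply (ii) and Markov's inequality a bounded number of times. By enlarging $C$, all the resulting bounds hold together with probability at least $7/8$.

{\it Training.}
Let $\mathbf P_I,\mathbf Q_I$ be the matrices whose rows are the vectors $p,q$ of the states in $I$, and likewise for $J$. By Eq.~\eqref{eq:split},
\[
\mathbf W=M+\frac{\mathbf Q_I\mathbf Q_J^T}{(d+1)^2}+\mathbf Z,\qquad M=\frac{\mathbf P_I\mathbf P_J^T}{d+1},
\]
where $\mathbf Z$ is the shot noise. By (i), $\|\mathbf P_I\|^2\le Cn$ and $\|\mathbf Q_I\|^2\le Cn\ln d$, and likewise for $J$. Given the states, the entries of $\mathbf Z$ are independent and centred, with sub-Gaussian norm at most $C/\sqrt\lambda$ by Hoeffding's lemma. So (ii) gives $\|\mathbf Z\|\le C\sqrt{n/\lambda}=C\eta n/d$.

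The matrix $M$ has rank at most $r$, and $\hat M$ is a best approximation of $\mathbf W$ of that rank in operator norm. Hence
\begin{equation}
\|\hat M-M\|\le2\|\mathbf W-M\|\le\frac{Cn}d\Big(\eta+\frac{\ln d}d\Big),\qquad
\|\hat M\|\le\frac{Cn}d,\qquad \|\hat M\|_{\rm HS}\le\sqrt r\,\|\hat M\|\le Cn .
\label{eq:Mhat}
\end{equation}

{\it Testing.}
Let $x_I,x_J$ be the means of $W_I,W_J$ given the states. Their entries are the values of $X_\rho$. Since $\kappa_+(\rho,\rho)\le3$, we have $\|x_I\|^2,\|x_J\|^2\le Cn$. We now pass from $\frac{d+1}{n^2}W_I^T\hat MW_J$ to $\|v_\rho\|^2$ in three replacements.

First, given the states and the training outcomes, the entries of $W_I-x_I$ and $W_J-x_J$ are independent and centred, with variance at most $1/\lambda$. So
\[
\E\big(W_I^T\hat MW_J-x_I^T\hat Mx_J\big)^2\le\frac{\|\hat Mx_J\|^2+\|\hat M^Tx_I\|^2}\lambda+\frac{\|\hat M\|_{\rm HS}^2}{\lambda^2}
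\le C\Big(\frac{n^3}{d^2\lambda}+\frac{n^2}{\lambda^2}\Big).
\]
After multiplication by $(d+1)^2/n^4$ the right side is at most $C\eta^2$. Replacing $W_I,W_J$ by $x_I,x_J$ thus costs at most $C\eta$.

Second, by Eq.~\eqref{eq:Mhat}, replacing $\hat M$ by $M$ costs at most $C(\eta+d^{-1}\ln d)$.

Third, $\frac{d+1}{n^2}x_I^TMx_J=v_I\cdot v_J$, where $v_I=\mathbf P_I^Tx_I/n$ is the average of $n$ independent copies of $X_\rho p$. It has mean $v_\rho$, and $\E\|v_I-v_\rho\|^2\le3r/n\le6\eta^2$. The same holds for $v_J$. As $\|v_\rho\|^2\le2$, replacing $v_I\cdot v_J$ by $\|v_\rho\|^2$ costs at most $C\eta$. Equation~\eqref{eq:v} now gives Eq.~\eqref{eq:spectral}.

{\it Classification.}
Let $S\le d^2$, let $d$ exceed a universal constant, and take $n$ a large constant multiple of $d^6/S$. The right side of Eq.~\eqref{eq:spectral} is then below one, so the sign of $A_{\rm obs}$ errs with probability at most $1/8$. Lemma~\ref{lem:vote} gives $N=\mathcal O(Ld^6/S)$. For bounded $d$, and for $S>d^2$, where $d^8/S^2$ is the smaller term, we use the estimators of Appendix~\ref{sec:simple}. These rules require only averages, singular value decompositions and majority votes, so they run in polynomial time.
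\hfill$\qed$

\end{document}
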